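\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\title{A Short Proof That the Pseudo-Covariance Matrix of a Robust State Estimator with Markovian Losses Forgets Its Initial Value Under Controllability and Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Zhou's convergence theorem for the pseudo-covariance matrix (PCM) of a robust state estimator with intermittent measurements. The hypotheses are unchanged: constant system matrices, invertible state transition matrices, a controllable and observable modified plant, and a two-state Markov loss process with positive transition probabilities. The proof rests on one inequality, obtained by freezing the filter gains. It needs no contraction theorem and no formula for the iterated Riccati map. It shows that the PCM forgets its initial value exponentially, almost surely, and uniformly over all initial values. Convergence to a stationary ergodic process follows from a monotone limit. A separate argument, which uses standard facts on o-minimal structures, treats a stationary channel with the PCM started at the Riccati fixed point. There the empirical distribution function of the distance to this point has, at every point, a root mean square error $O(N^{-1/2})$ after $N$ steps.
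\end{abstract}

\section{Introduction}

When measurements reach an estimator through an unreliable network, its Riccati recursion switches at random between two maps. The resulting matrix sequence generally has no limit, and its expectation may be unbounded \cite{sinopoli}. One therefore asks whether it forgets its initial value and settles into a stationary distribution.

For the Kalman filter, Censi \cite{censi} obtained a stationary distribution from Bougerol's contraction theorem \cite{bougerol} and results on iterated random functions. Kar, Sinopoli and Moura \cite{ksm} treated Bernoulli losses and a positive definite process noise covariance, using a limit set dichotomy for order preserving, strongly sublinear random dynamical systems. Xie \cite{xie} studied weak convergence and ergodicity under Markovian losses.

Zhou \cite{zhouA} derived an estimator that also tolerates parametric errors, in which a pseudo-covariance matrix (PCM) takes the place of the covariance. The main theorem of \cite{zhouB}, its Theorem~1, says that two PCM trajectories driven by the same Markovian losses merge in probability, in the Riemannian distance, if a modified plant is controllable and observable. An exponential rate, stationarity and ergodicity are then asserted as consequences. The argument combines Hamiltonian matrices with a quantitative central limit theorem. It also takes a single received measurement to give a strict contraction, which can fail (Section~V). All comments here concern the preprint \cite{zhouB}; the journal version \cite{zhouC} has not been compared.

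The shortest correct route known to us replaces that single step by $n$ steps, where $n$ is the state dimension. It has three ingredients.
\begin{enumerate}
\item Each Riccati step is nonexpansive for an invariant metric \cite{bougerol}.
\item The $n$-step map has a closed form involving two positive definite Gramians. This is derived from symplectic products \cite{bougerol} or from a lifted block model \cite{lz,sc}.
\item Every map of that form is a strict contraction \cite{bougerol,ll}.
\end{enumerate}
The recent forgetting bounds of \cite{pt} likewise use Riccati contraction, in the Thompson metric.

This paper proves the theorem without these three results. The first and third are replaced by an inequality with a one-line derivation (Lemma~1). The second is replaced by the fact that the $n$-step map is bounded above and below, which is read directly from the two rank conditions (Lemma~2). The metric enters only when matrix inequalities are translated into the language of the theorem. This translation costs a factor $\sqrt n$, which does not affect the rate. The conclusion is stronger than that of \cite{zhouB}, being almost sure and uniform in the initial values.

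The individual devices are old, and the contribution is their combination. Minimization over the gain is the usual source of monotonicity and concavity of Riccati maps \cite{sinopoli}. The closest use of these properties known to us, besides \cite{ksm}, is by Zhao et al.\ \cite{zhao}, who obtain forgetting along sensor schedules that keep the covariance bounded. Improving a multiplicative comparison by concavity is a standard idea for monotone concave operators \cite{du} and in relaxed dynamic programming \cite{rantzer}. The bounds in Lemma~2 are classical in filtering. The stationary process is built by the backward scheme of Loynes \cite{loynes} and reached by Doeblin's coupling.

Section~II sets up the recursion and proves the two lemmas. Section~III contains the main theorem and its consequences for stationarity and ergodicity. Section~IV, on which these results do not depend, sharpens Theorem~2 of \cite{zhouB} on empirical distributions. Section~V works out an example, and Section~VI concludes. The proofs of the two theorems are collected in the appendix.

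Throughout, PDM means a real symmetric positive definite $n\times n$ matrix, and $X\ge Y$ means that $X-Y$ is positive semidefinite. The pseudoinverse of $W$ is $W^{+}$, and $I_{\cal B}$ is the indicator of a set $\cal B$. For PDMs $X,Y$, the Riemannian distance is $\delta(X,Y)=(\sum_{i}\ln^2\lambda_i)^{1/2}$, where the $\lambda_i$ are the eigenvalues of $XY^{-1}$.

\section{The PCM Recursion and Some Preliminaries}

Let $\gamma_k=1$ if the $k$-th measurement arrives, and $\gamma_k=0$ otherwise. In the time invariant setting of \cite{zhouB}, the PCM obeys $P_{k|k}=f_{\gamma_k}(P_{k-1|k-1})$, where
\begin{equation}
f_0(X)=A_0XA_0^T+G_0G_0^T,\qquad
f_1(X)=\left[(A_1XA_1^T+G_1G_1^T)^{-1}+H_1^TH_1\right]^{-1}.
\end{equation}
The matrices $A_i,G_i,H_1$ are written $A^{[i]},G^{[i]},H^{[1]}$ there, and $(A_1,G_1,H_1)$ is the modified plant. How they arise from the plant plays no role below. The Kalman filter is the case $A_0=A_1$, $G_0=G_1$. The assumptions are those of \cite{zhouB}.
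\begin{itemize}
\item[(A1)] $A_0$ and $A_1$ are invertible, so that $f_0$ and $f_1$ map PDMs to PDMs.
\item[(A2)] $(A_1,G_1)$ is controllable and $(H_1,A_1)$ is observable.
\item[(A3)] $\gamma_k$, $k\ge0$, is a Markov chain with an arbitrary initial law, with $\Pr(\gamma_k=1\mid\gamma_{k-1}=1)=\alpha$ and $\Pr(\gamma_k=0\mid\gamma_{k-1}=0)=\beta$, where $\alpha,\beta\in(0,1)$.
\end{itemize}
A finite composition of $f_0$ and $f_1$ is called a \emph{word}.

Put $H_0=0$. For $X\ge0$ and $i\in\{0,1\}$, let $Z=A_iXA_i^T+G_iG_i^T$, $S=I+H_iZH_i^T$ and $K=ZH_i^TS^{-1}$. For any gain $L$, completing the square gives
\begin{equation}
J_i(L,X):=(I-LH_i)Z(I-LH_i)^T+LL^T=Z-KSK^T+(L-K)S(L-K)^T.
\label{square}
\end{equation}
When $X>0$, the matrix inversion lemma gives $Z-KSK^T=f_i(X)$. Hence
\begin{equation}
f_i(X)=J_i(K,X)\le J_i(L,X)\quad\text{for all }L,
\label{min}
\end{equation}
and this formula extends $f_i$ continuously to all $X\ge0$.

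For fixed $L$, the map $J_i(L,\cdot)$ is affine and order preserving. Thus, if each step of a word $\Psi$ is run with some fixed gain, the result is an affine order preserving map $\cal T$. Applying (\ref{min}) step by step shows that ${\cal T}(X)\ge\Psi(X)$ for all $X\ge0$.

\medskip\noindent{\bf Lemma 1.} Let $\Psi$ be a word, $X,Y\ge0$ and $0\le r\le1$. If $Y\ge(1-r)X$, then
\[
\Psi(Y)\ge(1-r)\Psi(X)+r\Psi(0).
\]
In particular, $\Psi$ preserves order.

\medskip\noindent{\bf Proof:} Fix the gains at the values that are optimal along the trajectory from $Y$. Then
\[
\Psi(Y)={\cal T}(Y)\ge{\cal T}((1-r)X)=(1-r){\cal T}(X)+r{\cal T}(0)\ge(1-r)\Psi(X)+r\Psi(0).\qquad\Diamond
\]

Let $g=f_1^{\,n}$ be the word of $n$ consecutive arrivals.

\medskip\noindent{\bf Lemma 2.} Under (A1) and (A2), there are numbers $0<a<b$ such that $aI\le g(X)\le bI$ for all $X\ge0$.

\medskip\noindent{\bf Proof:} Write $A,G,H$ for $A_1,G_1,H_1$.

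Suppose that $v^Tf_1(X)v=0$. The definition of $J_1(K,X)$ gives first $K^Tv=0$ and then $v^TZv=0$. That is, $G^Tv=0$ and $(A^Tv)^TX(A^Tv)=0$. Applying this $n$ times, $v^Tg(0)v=0$ implies $G^T(A^T)^jv=0$ for $0\le j<n$, so $v=0$ by controllability. Hence $g(X)\ge g(0)>0$.

For the upper bound, use a deadbeat observer. Fixed gains $L_1,\dots,L_n$ give ${\cal T}(X)=D_nXD_n^T+{\cal T}(0)$, where $D_0=I$ and $D_j=(I-L_jH)AD_{j-1}$. Choose $L_j=W(HW)^+$ with $W=AD_{j-1}$. Then $D_j=W[I-(HW)^+HW]$, so
\[
\operatorname{range}D_j\subset\ker H\cap A(\operatorname{range}D_{j-1}).
\]
Every vector in the range of $D_n$ is therefore of the form $A^{n-1}u$ with $HA^ju=0$ for $0\le j<n$. Observability gives $D_n=0$, whence $g(X)\le{\cal T}(X)={\cal T}(0)$. \hfill$\Diamond$

\section{Asymptotic Properties of the PCM}

Let $\Phi_k=f_{\gamma_k}\circ\cdots\circ f_{\gamma_1}$ and $\delta_k(X,Y)=\delta(\Phi_k(X),\Phi_k(Y))$. Divide time into the blocks $\{1,\dots,n\}$, $\{n+1,\dots,2n\}$, and so on. Call a block \emph{full} if all its measurements arrive, and let $\nu_k$ be the number of full blocks completed by time $k$. With $a,b$ from Lemma~2, define three numbers in $(0,1)$:
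\[
\rho=1-a/b,\qquad p=\alpha^{n-1}\min\{\alpha,1-\beta\},\qquad\theta=1-p(1-\rho).
\]

\medskip\noindent{\bf Theorem 1.} Under (A1) and (A2), for every arrival sequence and all PDMs $X,Y$,
\begin{equation}
\delta_k(X,Y)\le\sqrt n\,\rho^{\nu_k}\min\left\{\delta(X,Y),\ \frac1{1-\rho^{\nu_k}}\right\},
\label{path}
\end{equation}
where $1/0=\infty$. If (A3) also holds, then for every $\eta>0$,
\begin{equation}
\Pr\Big\{\sup_{X,Y>0}\delta_k(X,Y)>\eta\Big\}\le\left(1+\frac{\sqrt n}{\eta}\right)\theta^{\lfloor k/n\rfloor}.
\label{prob}
\end{equation}
In that case, for each $\lambda\in(\theta^{1/n},1)$, almost surely $\sup_{X,Y>0}\delta_k(X,Y)\le\lambda^k$ for all large $k$.

\medskip
The proof opens the appendix. Inequality (\ref{prob}) contains Theorem~1 of \cite{zhouB}, which states that $\delta_k(X,Y)\to0$ in probability for each fixed pair $X,Y$.

The channel enters only through a lower bound $p$ on the conditional probability of a full block. Time varying parameters $\alpha_k,\beta_k$ are therefore covered too, with a suitable $p$, if $\alpha_k$ and $1-\beta_k$ are bounded away from zero. Some such restriction is needed. If $\alpha_k=1-\beta_k=2^{-k}$, then with positive probability nothing ever arrives, and for $f_0(x)=4x+1$ distinct trajectories do not merge.

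Since (\ref{prob}) is uniform in the initial values, stationarity follows without moment estimates.

\medskip\noindent{\bf Corollary 1.} Assume (A1)--(A3), and put $\kappa=\alpha\beta+(1-\alpha)(1-\beta)<1$. There is a stationary ergodic sequence of PDMs $\bar P_k$, whose marginal law $\pi$ depends neither on $P_{0|0}$ nor on the law of $\gamma_0$, and which can be constructed jointly with the channel so that for all $\eta>0$,
\begin{equation}
\Pr\Big\{\sup_{X>0}\delta(\Phi_k(X),\bar P_k)>\eta\Big\}\le\kappa^{\lfloor k/2\rfloor}+\left(1+\frac{\sqrt n}{\eta}\right)\theta^{\lfloor k/(2n)\rfloor}.
\label{couple}
\end{equation}
Consequently, from any initial PDM:
\begin{itemize}
\item[(i)] $\delta(P_{k|k},\bar P_k)\to0$ exponentially, almost surely;
\item[(ii)] the law of $P_{k|k}$ tends to $\pi$ exponentially in the Prokhorov metric of $\delta$, and $\pi$ is the only stationary distribution on the PDMs;
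\item[(iii)] $\frac1{N+1}\sum_{k=0}^Nh(P_{k|k})\to\int h\,d\pi$ almost surely, for every bounded $h$ that is uniformly continuous for $\delta$.
\end{itemize}

\medskip\noindent{\bf Proof:} Let $\bar\gamma_k$, $k\in\mathbb Z$, be the stationary version of the chain, and put
\[
\Psi_{k,m}=f_{\bar\gamma_k}\circ\cdots\circ f_{\bar\gamma_{k-m+1}}.
\]
Words preserve order, so $\Psi_{k,m}(0)$ increases with $m$. Almost surely, $n$ consecutive ones occur before time $k$. Let $\Psi$ be the word leading from the end of one such run to time $k$. By Lemma~2, $0<\Psi(aI)\le\Psi_{k,m}(0)\le\Psi(bI)$ for all large $m$. Thus $\bar P_k=\lim_m\Psi_{k,m}(0)$ exists and is a PDM, and $\bar P_k=f_{\bar\gamma_k}(\bar P_{k-1})$ by continuity. This sequence is stationary and ergodic, because $\bar P_k$ is a fixed measurable function of $(\bar\gamma_k,\bar\gamma_{k-1},\dots)$ and the chain is irreducible.

Run $\gamma$ independently of $\bar\gamma$ until they first agree, and let them coincide afterwards. Two chains in different states remain so at the next step with probability $\kappa$, so
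\begin{equation}
\Pr\{\gamma_j\ne\bar\gamma_j\}\le\kappa^j.
\label{mix}
\end{equation}
If they agree at $j=\lfloor k/2\rfloor$, then $\Phi_k(X)$ and $\bar P_k$ are the images of two PDMs under the same word $\Psi_{k,k-j}$. Applying (\ref{prob}) to this word gives (\ref{couple}).

Now take $\eta=\lambda^k$ with $\theta^{1/(2n)}<\lambda<1$. The right side of (\ref{couple}) then decays exponentially. This gives the rate in (ii) and, by the Borel--Cantelli lemma, (i). The supremum in (\ref{couple}) allows random initial values, so every stationary distribution equals $\pi$. Finally, (iii) follows from (i) and Birkhoff's ergodic theorem. \hfill$\Diamond$

\medskip
The same monotone limit, with all measurements received, gives a PDM $P^\star=\lim_mf_1^m(0)$ with $f_1(P^\star)=P^\star$. By (\ref{path}) there is no other such PDM, so this is the Riccati solution used in \cite{zhouB}. Convergence to an ergodic process is asserted there for $P_{0|0}=P^\star$. Corollary~1 gives it for every initial PDM.

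\section{Approximation of the Stationary Distribution}

Let ${\cal B}_\varepsilon=\{P>0:\delta(P,P^\star)\le\varepsilon\}$ and $F(\varepsilon)=\pi({\cal B}_\varepsilon)$. Squeezing the indicator between Lipschitz functions in Corollary~1(iii) shows that the fraction of time spent in ${\cal B}_\varepsilon$ tends to $F(\varepsilon)$ wherever $F$ is continuous.

Theorem~2 of \cite{zhouB} asserts more for a stationary channel and $P_{0|0}=P^\star$: convergence at every $\varepsilon>0$, with rate $(\ln N/N)^{1/4}$. This requires control of the PCM near the boundary of ${\cal B}_\varepsilon$, which the next lemma supplies. Let $\cal P$ be the closure, within the PDMs, of the set of all $\Psi(P^\star)$ with $\Psi$ a word. By continuity, every word maps $\cal P$ into itself.

\medskip\noindent{\bf Lemma 3.} Under (A1) and (A2), there is an integer $\ell\ge1$ with the following property. For every word $\Psi$ and every $\varepsilon>0$, there is a word $\Theta$ of length $\ell$ such that $I_{{\cal B}_\varepsilon}\circ\Psi\circ\Theta$ is constant on $\cal P$.

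\medskip
This lemma is not elementary. Its proof, in the appendix, combines Theorem~1 with the dimension theory of o-minimal structures. It leads to the following bounds, also proved there.

\medskip\noindent{\bf Theorem 2.} Assume (A1)--(A3), let the chain $\gamma_k$ be stationary, and let $P_{0|0}=P^\star$. There are constants $C$ and $\lambda\in(0,1)$ such that, for all $\varepsilon>0$ and all $N\ge0$,
\begin{equation}
\left|\Pr\{P_{N|N}\in{\cal B}_\varepsilon\}-F(\varepsilon)\right|\le C\lambda^N,
\label{finite}
\end{equation}
\begin{equation}
{\bf E}\left|\frac1{N+1}\sum_{k=0}^NI_{{\cal B}_\varepsilon}(P_{k|k})-F(\varepsilon)\right|^2\le\frac C{N+1}.
\label{emp}
\end{equation}

\medskip
By Chebyshev's inequality, (\ref{emp}) gives convergence in probability at rate $N^{-1/2}$, and hence at the rate stated in \cite{zhouB}. The probability in (\ref{finite}) is a finite sum over the $2^N$ arrival sequences, so it approximates $F$ without simulation. The series formula and the delta function approximation in Theorems~3 and~4 of \cite{zhouB} are not treated here.

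\section{A Numerical Example}

The following system, which satisfies (A1) and (A2), can be worked out by hand:
\[
A_0=A_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad G_0=G_1=H_1^T=\begin{bmatrix}1\\0\end{bmatrix}.
\]
On diagonal matrices,
\[
f_0(\operatorname{diag}(x,y))=\operatorname{diag}(y+1,\,x),\qquad
f_1(\operatorname{diag}(x,y))=\operatorname{diag}\left(\frac{y+1}{y+2},\,x\right).
\]

Take $X=I$ and $Y=\operatorname{diag}(2,1)$. Then $\delta(f_1(X),f_1(Y))=\ln2=\delta(X,Y)$. So the one-step Lipschitz constant, called $\alpha_{1h}$ in \cite{zhouB}, need not be less than $1$. Along the arrival sequence $1,0,1,0,\dots$ one finds
\[
\delta_{2j}(X,Y)=\ln\frac{j+2}{j+1},
\]
although $j$ measurements have arrived. A pathwise bound that is exponential in the number of arrivals is therefore impossible in general. This is why (\ref{path}) counts full blocks.

For the constants, note that $g(0)=\frac12I$. The gain $L=H_1^T$ gives $J_1(L,X)=\operatorname{diag}(1,X_{11})$, and using it twice gives $g(X)\le I$. Hence one can take $\rho=\frac12$. With $\alpha=0.8$ and $\beta=0.3$, we have $p=0.56$ and $\theta=0.72$. By (\ref{prob}), all trajectories are within $10^{-3}$ of one another at time $100$, except with probability less than $1.1\times10^{-4}$.

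\section{Concluding Remarks}

Under (A1)--(A3), the PCM forgets its initial value for two reasons. No step of the recursion increases the relative gap between two trajectories, and $n$ consecutive arrivals shrink it by a fixed factor. Both facts come from comparison with fixed gains. The constants in Theorem~1 and Corollary~1 can be computed from the system data. The proof of Lemma~3 gives no value for $\ell$, and an elementary proof with an explicit value would be of interest.

\section*{Appendix: Proofs of the Theorems and of Lemma 3}

\noindent{\bf Proof of Theorem 1:} For $0\le r<1$, call two PDMs $X,Y$ \emph{$r$-close} if $Y\ge(1-r)X$ and $X\ge(1-r)Y$. Equivalently, each eigenvalue $\lambda_i$ of $XY^{-1}$ satisfies $|\ln\lambda_i|\le-\ln(1-r)$.

By Lemma~1, every word preserves $r$-closeness. By Lemma~2, $g(0)\ge(1-\rho)g(X)$. For an $r$-close pair, Lemma~1 thus gives
\[
g(Y)\ge(1-r)g(X)+r(1-\rho)g(X)=(1-\rho r)g(X),
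\]
and likewise with $X$ and $Y$ exchanged. So each full block replaces $r$ by $\rho r$.

Any two PDMs are $r$-close with $r=1-e^{-\delta(X,Y)}$. With $s=\rho^{\nu_k}$, it follows that
\[
\delta_k(X,Y)\le-\sqrt n\,\ln(1-sr).
\]
By convexity, $-\ln(1-sr)\le-s\ln(1-r)=s\,\delta(X,Y)$. Also $-\ln(1-sr)\le s/(1-s)$. This proves (\ref{path}).

Given the past, each block is full with probability at least $p$. Conditioning block by block gives ${\bf E}\rho^{\nu_k}\le\theta^{\lfloor k/n\rfloor}$. By (\ref{path}), the event in (\ref{prob}) forces $\rho^{\nu_k}>\eta/(\eta+\sqrt n)$, so Markov's inequality yields (\ref{prob}). The last assertion follows from the Borel--Cantelli lemma with $\eta=\lambda^k$. \hfill$\Diamond$

\bigskip
The rest of the appendix serves only Section~IV.

\medskip\noindent{\bf Proof of Lemma 3:} A subset of $\mathbb R^d$ is \emph{definable} if it is described by a first order formula in real constants, $+$, $\times$, $<$ and $\exp$. By Wilkie's theorem \cite{wilkie}, these sets form an o-minimal structure. They therefore have the following properties \cite[Chs.~3 and~4]{vdd}, with $\dim\emptyset=-\infty$.
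\begin{itemize}
\item[(D1)] A definable set is a finite union of cells, and its dimension is the largest of theirs. A cell of dimension $d'$ is locally closed and definably homeomorphic to $\mathbb R^{d'}$.
\item[(D2)] Closures and coordinate projections of definable sets are definable and have no larger dimension. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$.
\item[(D3)] For a definable ${\cal W}\subset\mathbb R^d\times\mathbb R^{d'}$, the set ${\cal D}_j$ of points $x\in\mathbb R^d$ whose fibre ${\cal W}_x$ has dimension $j$ is definable. The part of $\cal W$ above it has dimension $\dim{\cal D}_j+j$.
\end{itemize}
The first step is a dimension count, similar in spirit to that of Sontag \cite{sontag}.

\smallskip\noindent\emph{Claim.} Let ${\cal K}\subset\mathbb R^d$ be any nonempty set, and let ${\cal S}_t\subset\mathbb R^d$, $t\in\mathbb R^c$, be the fibres of a definable set. There are finitely many nonempty relatively open sets ${\cal U}_i\subset{\cal K}$ such that, for each $t$, the indicator of ${\cal S}_t$ is constant on some ${\cal U}_i$.

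\smallskip
We use induction on $d$, the case $d=0$ being trivial. Suppose first that $\cal K$ lies in a definable set of dimension less than $d$. The cells of this set cut $\cal K$ into finitely many relatively locally closed pieces. A locally closed set with empty interior is nowhere dense, so some piece has nonempty interior ${\cal K}'$ in $\cal K$. Identify its cell with $\mathbb R^{d'}$, $d'<d$, and apply the induction hypothesis to ${\cal K}'$ and the intersections of the ${\cal S}_t$ with that cell.

Suppose next that $\cal K$ lies in no such set. Then ${\cal K}^m$ lies in no definable ${\cal W}\subset\mathbb R^{md}$ of dimension less than $md$. Indeed, by (D3), the points $x$ with $\dim{\cal W}_x=(m-1)d$ form a definable set of dimension less than $d$. Choose $x_1\in{\cal K}$ outside it, and repeat with ${\cal W}_{x_1}$ to choose $x_2,\dots,x_m$.

Take $m=c+1$, and let $\cal W$ be the closure of $\bigcup_t(\partial{\cal S}_t)^m$, where $\partial$ denotes the boundary. By (D2) and (D3),
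\[
\dim{\cal W}\le c+m(d-1)<md.
\]
So there are open balls ${\cal V}_1,\dots,{\cal V}_m$, centred in $\cal K$, whose product misses $\cal W$. For each $t$, some ${\cal V}_i$ misses $\partial{\cal S}_t$. Being connected, it lies in ${\cal S}_t$ or in its complement. The sets ${\cal U}_i={\cal K}\cap{\cal V}_i$ establish the claim.

\smallskip
Now identify the symmetric matrices with $\mathbb R^d$. A word is composed of invertible congruences, translations and inversions. It therefore acts on PDMs as
\[
X\mapsto(M_{11}X+M_{12})(M_{21}X+M_{22})^{-1}
\]
for some $2n\times2n$ matrix $M$. For $t=(M,\varepsilon)$, let ${\cal S}_t$ consist of the symmetric $X$ for which this expression is defined and lies in ${\cal B}_\varepsilon$. This family is definable. Indeed, a PDM $P$ lies in ${\cal B}_\varepsilon$ exactly when the characteristic polynomial of $P(P^\star)^{-1}$ equals $\prod_i(z-e^{u_i})$ for some reals $u_i$ with $\sum_iu_i^2\le\varepsilon^2$.

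Apply the claim with ${\cal K}={\cal P}$. Each ${\cal U}_i$ contains a point $\Psi_i(P^\star)$, where $\Psi_i$ is a word. Since $f_1(P^\star)=P^\star$, inequality (\ref{path}) shows that $\Psi_i\circ f_1^j$ tends to this point uniformly on the PDMs as $j\to\infty$. Hence $\Theta_i=\Psi_i\circ f_1^{j_i}$ maps $\cal P$ into ${\cal U}_i$ for all large $j_i$. Choose the $j_i$ so that the $\Theta_i$ have a common length $\ell$. For any $\Psi$ and $\varepsilon$, the function $I_{{\cal B}_\varepsilon}\circ\Psi$ is constant on some ${\cal U}_i$, and $\Theta=\Theta_i$ has the required property. \hfill$\Diamond$

\bigskip\noindent{\bf Proof of Theorem 2:} Use the notation of the proof of Corollary~1, with $\gamma=\bar\gamma$. Since $\bar P_k=\Psi_{k,m}(\bar P_{k-m})$, inequality (\ref{prob}) shows that $\Psi_{k,m}(P^\star)\to\bar P_k$ in probability as $m\to\infty$. Hence $\bar P_k\in{\cal P}$ almost surely.

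Fix $\varepsilon$, and call a word $\Psi$ \emph{decisive} if $I_{{\cal B}_\varepsilon}\circ\Psi$ is constant on $\cal P$. If $\Psi$ is decisive, so is $\Psi\circ\Theta$ for every word $\Theta$. A stationary two-state chain is reversible. Thus, given all $\gamma_j$ with $j>k-m$, any prescribed values of the preceding $\ell$ symbols have probability at least $q^\ell$, where $q=\min\{\alpha,1-\alpha,\beta,1-\beta\}$. Applying Lemma~3 once for every $\ell$ symbols, $\Psi_{k,m}$ fails to be decisive with probability at most
\[
e_m=(1-q^\ell)^{\lfloor m/\ell\rfloor}.
\]
Put $\xi_k=I_{{\cal B}_\varepsilon}(\bar P_k)$ and $\xi_{k,m}=I_{{\cal B}_\varepsilon}(\Psi_{k,m}(P^\star))$. These agree when $\Psi_{k,m}$ is decisive, so
\begin{equation}
\Pr\{\xi_k\ne\xi_{k,m}\}\le e_m.
\label{decide}
\end{equation}
As ${\bf E}\xi_k=F(\varepsilon)$ and $I_{{\cal B}_\varepsilon}(P_{k|k})=\xi_{k,k}$, this proves (\ref{finite}).

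Next take $m=\lfloor k/2\rfloor$. The variable $\xi_0$ depends only on the $\gamma_j$ with $j\le0$, and $\xi_{k,m}$ only on those with $j>k-m$. By (\ref{decide}), the Markov property and (\ref{mix}),
\[
|\operatorname{Cov}(\xi_0,\xi_k)|\le e_m+|\operatorname{Cov}(\xi_0,\xi_{k,m})|\le e_m+\kappa^{k-m}.
\]
This is summable in $k$, so $\operatorname{Var}(\sum_{k=0}^N\xi_k)=O(N+1)$. By (\ref{decide}), the $L^2$ norm of $\sum_{k=0}^N(\xi_k-\xi_{k,k})$ is at most $\sum_{k\ge0}\sqrt{e_k}<\infty$. Neither bound depends on $\varepsilon$, and together they give (\ref{emp}). \hfill$\Diamond$

\end{document}
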